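# The Smoothed Query Complexity of Identifying Active Constraints on the Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random linear perturbation of a smooth objective makes its local minimizers nondegenerate, so that their active constraints can be identified in finitely many steps. We ask whether polynomially many steps suffice. We consider nonconvex objectives on the $n$-dimensional cube whose values and first two derivatives are polynomially bounded, and whose third derivatives may grow like the inverse $p$th power of the distance to the corresponding facet. At the scale-invariant exponent $p=1$, every randomized algorithm needs $n^{\Omega(\log n/\log\log n)}$ oracle calls to find the active set of a local minimizer, even under perturbations of constant size. For uniform perturbations of at least inverse polynomial size, $n^{O(\log n)}$ calls suffice when $p=1$, and polynomially many suffice for each fixed $p<1$. These results count oracle calls, not running time.

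*Keywords:* Active set, finite identification, partly smooth, strong critical point, smoothed analysis, oracle complexity

*2020 Mathematics Subject Classification:* Primary: 90C60, 90C26. Secondary: 49K40, 68Q17

## 1. Introduction

In 1988 Burke and Moré [5] gave conditions under which a convergent algorithm reaches the optimal face of a polyhedron after finitely many iterations. Wright [23] treated curved convex sets in 1993. Using partial smoothness [17], Hare and Lewis [14] then extended the theory to prox-regular sets and functions, and showed that their "strong critical points" are local minimizers. These identification theorems assume convergence to a nondegenerate point, and they give no bound on the number of iterations.

The usual defence of nondegeneracy is that it holds after almost every linear perturbation, or *tilt*, of the objective. Spingarn and Rockafellar [22] established such genericity for smooth programs, and Drusvyatskiy, Ioffe and Lewis [8] did so for semialgebraic functions. For strongly convex problems, Nutini, Schmidt and Hare [20] bounded the identification time in terms of the margin of nondegeneracy. Without convexity or perturbation the problem is hard: finding a local minimizer of a quadratic over a polytope is NP-hard [1], and finding a critical point over a cube is CLS-complete [10].

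This leaves a question of smoothed analysis, in the sense of Spielman and Teng [21]. *Does the random tilt that makes identification finite also make it efficient?*

We answer it in the oracle model for the cube. Suppose the objective and its first two derivatives are polynomially bounded. Suppose also that the derivative of the Hessian in coordinate $i$ is at most a polynomial in $n$ times $\min\{x_i,1-x_i\}^{-p}$. The exponent $p=1$ is the scale-invariant one, familiar from interior-point theory.

Our main result, Theorem 5.1, says that for $p=1$ the answer is no. For every distribution of tilts on $[-1,1]^n$, every randomized algorithm needs $n^{\Omega(\log n/\log\log n)}$ queries to name the active set of a local minimizer.

For uniform tilts of at least inverse polynomial size we complete the picture. Theorem 6.2 gives an upper bound of $n^{O(\log n)}$, so the complexity is $\exp((\log n)^{2+o(1)})$. Theorem 7.2 shows that it is polynomial for every fixed $p<1$. The difficulty at $p=1$ does not come from a lack of well-conditioned solutions, since with high probability the global minimizer has inverse polynomial margins (Lemma 7.1).

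The closest earlier work concerns discrete local search. There, Etscheid and Röglin [9] proved a quasi-polynomial smoothed upper bound for local max-cut, and polynomial bounds are known under structural assumptions [3, 13]. Cortild and Cartis [6] study the smoothed complexity of particular continuous methods, and Friedlander [12] studies stability radii over 0/1 polytopes. Our lower bound is unconditional and applies to all algorithms.

We borrow several devices. Hidden paths in query lower bounds go back to Aldous [2], and the use of two alternating copies of a computation in local search to Krentel [16]. Deriving a random test from the claim being tested is the idea of Fiat and Shamir [11]. Our upper bounds use random-walk perturbations, which Devroye, Lugosi and Neu [7] used to limit switching in online prediction. Lemma 7.1 is a continuous form of the isolation lemmas in [4, 18].

In Section 3 we construct the hard objectives, and in Section 4 we analyze their critical points. Section 5 proves the lower bound and Section 6 the upper bound. In Section 7 we show that the lower bound fails for every smaller exponent.

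## 2. Notation

We write $Q=[0,1]^n$, $d_i(x)=\min\{x_i,1-x_i\}$ and $f_v=f-\langle v,\cdot\rangle$. The *active set* of $x\in Q$ records which coordinates equal $0$ and which equal $1$. The other coordinates are *free*.

**Definition 2.1 (the classes $\mathcal F_p$).** For $0\le p\le1$, the class $\mathcal F_p(n,\Lambda)$ consists of the $\mathcal C^3$ functions on $Q$ satisfying
$$|f|,\ |\nabla f|,\ \|\nabla^2f\|\le\Lambda,\qquad d_i(x)^p\,\|\partial_i\nabla^2f(x)\|\le\Lambda\quad(i=1,\dots,n).$$

**Example 2.2 (the exponent one).** If $\psi$ is smooth with compact support, then the functions $r^2\psi(x/r)$, $0<r\le1$, all lie in a single class $\mathcal F_1(n,\Lambda)$. Also, if $f\in\mathcal F_1(n,\Lambda)$, then the convex function $f+\Lambda|\cdot|^2$ is compatible with the logarithmic barrier of $Q$ in the sense of Nesterov and Nemirovskii [19], with constant $O(\sqrt n)$.

**Definition 2.3 (margins).** The *margin* of coordinate $i$ at $x$ is $d_i(x)+|\partial_if_v(x)|$. The point $x$ is *$\varepsilon$-critical* if $\operatorname{dist}(-\nabla f_v(x),N_Q(x))\le\varepsilon$. A $0$-critical point is a *strong critical point* if all its margins are positive and $\nabla^2f(x)$ is positive definite on the free coordinates.

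This is the notion of [14], with a face of $Q$ as the active manifold. A strong critical point is a local minimizer with quadratic growth [14, Thm 6.2].

An *algorithm* is given $n$, $p$, $\Lambda$ and $v$. It queries points of $Q$ adaptively, may use randomness and unlimited computation, and returns an active set. In the upper bounds a query returns $f$, $\nabla f$ and $\nabla^2f$. In the lower bound it returns derivatives of all orders. The function $f$ is fixed before $v$ is drawn.

## 3. Objectives that Cancel Their Tilts

An objective cannot depend on the tilt, but some of its variables can store an estimate of the tilt, which the objective then subtracts. An algorithm could store a false estimate, and a coordinate resting on its bound would not reveal the error. We therefore let the stored estimate determine a random split of the estimated coordinates. One half stays in the interior and tests the estimate. The other half moves close to its bounds, where it carries a rescaled copy of the whole construction under a much smaller tilt. Each level also has a counter, which advances when the level below has finished counting.

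In Sections 3–5, $n$ is large, and all estimates are uniform in the level and in the random choices. Fix $\mathcal C^\infty$ functions on $\mathbf R$ as follows:

- $\chi$ is nonincreasing, equals $1$ on $(-\infty,\frac18]$, and equals $0$ on $[\frac14,\infty)$.
- $\Omega$ is concave, with $\Omega(t)=t$ for $t\le1$ and $\Omega(t)=\frac32$ for $t\ge2$.
- $h$ is convex, with $h'(y)=y-5$ for $y\le4$ and $h(y)=0$ for $y\ge6$.
- $\pi$ is even and constant outside $[-1,1]$, with $\pi(0)=0$, $|\pi''|\le\frac12$, and $\pi(y)\ge c_0\min\{y^2,1\}$ for some $c_0>0$.

Put
$$M=\lfloor n^{1/10}\rfloor,\qquad \delta=c/M,\qquad \lambda=\lceil\log^3n\rceil,\qquad L=\Big\lfloor\frac{\log n}{20\log\log n}\Big\rfloor,$$
where $c\le\frac12$ is a small absolute constant, chosen last. We also need the tolerances
$$1/n\gg w_0\gg\Delta\gg\zeta\gg\xi\gg\eta\gg\gamma\gg\varepsilon\gg r,$$
each of which is the tenth power of its predecessor.

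A *gadget of level $\ell$* is a random pair $(F,\tau)$ of smooth functions on $\mathbf R_+^{n_\ell}$. The function $\tau$ signals that the gadget has finished counting. At level $0$ we take $n_0=\lceil\sqrt n\rceil$, $F=0$ and $\tau=1$. A gadget of level $1\le\ell\le L$ has $k=4n_{\ell-1}$ coordinates called *sensors*, and further *control* coordinates described below. Set $D=C_1\delta k/M$, where $C_1$ is a large absolute constant. Since $k\ge\sqrt n$,
$$\sqrt k\log^2n=o(D),\qquad MD=o(k).\tag{1}$$

**Random data.** A *calibration* $a$ consists of a set $J$ of $k/2$ sensors and numbers $a_i\in[1,3]\cap\xi\mathbf Z$ for $i\in J$. We choose the following independently.

- For each calibration, we choose a uniformly random ordering of $J$. Its first $n_{\ell-1}$ elements are *selected*, and are identified in order with the coordinates of level $\ell-1$. Put $\varsigma_i=-1$ for selected $i$ and $\varsigma_i=1$ for the other $i\in J$.
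- We choose uniformly random *passwords* $W_1,\dots,W_M\in\{0,1\}^\lambda$.
- For each $0\le j<M$ and each calibration $a$, we choose a gadget of level $\ell-1$, called the *child* $(j,a)$.

A *key* is either blank or a pair $(j,W)$ with $1\le j\le M$ and $W\in\{0,1\}^\lambda$. Its *counter* is $j$ if it equals $(j,W_j)$, and is $0$ otherwise.

**States.** Given a calibration, $i\in J$ and $\alpha\in[0,1]$, define
$$g_i(y)=h(y)+\alpha\pi(y-a_i),\qquad b_i=h(a_i)-a_ih'(a_i),\qquad \tilde g_i(y)=g_i(y)-b_i-h'(a_i)y.$$
On $[0,\infty)$ the function $g_i$ is convex, and its slope rises from $-5$ to $0$. The function $\tilde g_i$ has minimum value $0$ at $a_i$. For $w>0$ let
$$T_i(u,w,\alpha)=w\,g_i(u/w)-(w-1)b_i=w\,\tilde g_i(u/w)+h'(a_i)u+b_i .$$
With $y=u/w$ we have
$$\partial_uT_i=g_i'(y),\qquad\partial_wT_i=\varphi_i:=g_i(y)-yg_i'(y)-b_i,\qquad\partial_\alpha T_i=w\pi_i,\tag{2}$$
where $\pi_i:=\pi(y-a_i)$. The function $\varphi_i$ is bounded and Lipschitz, and it vanishes at $y=a_i$. Hence $\varphi_i^2=O(\pi_i)$.

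A *state* $q$ consists of a key, a calibration, and one of the modes in the table. Here $t\in[0,1]\cap\Delta\mathbf Z$, the vector $\bar w$ has entries $\bar w_i\in[w_0,2\delta]\cap w_0\mathbf Z$ for $i\in J$, and $\omega_i(u)=\delta\,\Omega(u/(a_i\delta))$.

| mode | $\alpha$ | $w_i$, selected | $w_i$, unselected | offset |
|---|---|---|---|---|
| forward$(t)$ | $1$ | $1-t(1-\delta)$ | $1+t(1-\delta)$ | $-tD$ |
| running | $1$ | $\omega_i(u_i)$ | $2-\delta$ | $-2D$ |
| backward$(t,\bar w)$ | $t/2$ | $1-t(1-\bar w_i)$ | $1+t(1-\delta)$ | $(1+t)D$ |

If its key has counter $j$, the *energy* of $q$ is the following function of the sensors:
$$E_q(u)=\sum_{i\in J}T_i(u_i,w_i,\alpha)+\sum_{i\notin J}h(u_i)+\text{offset}-jD.$$
In the running mode a selected term equals $h'(a_i)u_i+b_i$ for $0<u_i\le a_i\delta$, and this formula also defines it at $0$. Each $E_q$ is smooth, with first partial derivatives $O(1)$.

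**Successors.** A *reading* is a vector in $([0,20]\cap\xi\mathbf Z)^k$. It is a *reading of $u$* if each entry is within $\xi$ of $\min\{u_i,20\}$. A state, a reading and an *offered key* determine a successor state by the following rules. Data not mentioned are unchanged.

1. Forward$(t)$ with $t<1$ becomes forward$(t+\Delta)$.
2. Forward$(1)$ becomes running.
3. A running state with counter $j$ adopts the offered key if that key has counter $j+1$.
4. Otherwise a running state becomes backward$(1,\bar w)$, where $\bar w_i$ is the allowed value nearest to $\omega_i$ evaluated at the reading.
5. Backward$(t,\bar w)$ with $t>0$ becomes backward$(t-\Delta,\bar w)$.
6. Backward$(0,\bar w)$ becomes forward$(0)$. The new calibration consists of the first $k/2$ entries of the reading that lie in $[1,3]$, if there are that many.

A *word* $z\in\{0,1\}^N$, with $N=O(k\log n)$, has three fields, encoding a state, a reading and an offered key. Write $q(z)$ for the resulting successor. A malformed offered key counts as blank. For any other malformed word, $q(z)$ is a fixed state with a blank key.

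We write the entries of a reading in a Gray code, so that consecutive values differ in one bit. Define a smooth map $P_q(u)\in[0,1]^N$ as follows. Its first field encodes $q$. In the second field, the block for sensor $i$ interpolates between the codes of the two grid values adjacent to $u_i$, and is constant for $u_i\le\xi/4$ and for $u_i\ge20$. All entries of the third field are $\frac12$. Let $P^*_j$ encode the key $(j+1,W_{j+1})$ in its third field, with all other entries $\frac12$.

Finally, let $\hat u_i\in[0,u_i]$ be a smooth function of $u_i$ that equals $0$ for $u_i\le\xi/4$ and equals $u_i$ for $u_i\ge\xi$. We take these interpolations to have $m$th derivatives $O(\xi^{-m})$.

**The functions.** If $q$ is running, with counter $j<M$ and calibration $a$, let $(F',\tau')$ be the child $(j,a)$. Let $u'$ be the vector of selected sensors multiplied by $20/\delta$. For $Z\in[0,1]^N$ put
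$$I_q=\frac{60\delta}{M}\sum_{i\text{ selected}}\Omega\Big(\frac{u_i}{20\delta}\Big)+\frac{\delta}{20M}F'(u')+\eta\,\tau'(u')\,\langle Z,\mathbf 1-2P_j^*\rangle.\tag{3}$$
For all other states put $I_q=0$. Let $D_q=D/10$ if $q$ is running, and $D_q=0$ otherwise.

We use a *switch* $s\in[0,1]$ and two *registers* $Y,Z\in[0,1]^N$. The functions $\chi_z(Y)=\chi(|Y-z|_1)$ are smooth on $[0,1]^N$ and have disjoint supports. Writing $S(Y)=\sum_iY_i(1-Y_i)$, and $q=q(z)$ inside the sum, define
$$\begin{aligned}K(s,Y,Z)={}&(1-s)\,C_2k\,\Omega(S(Y))+\sum_z\chi_z(Y)\Big\{(1-s)\big[E_q(\hat u)+\eta\langle Z,\mathbf 1-2P_q(u)\rangle\big]\\&\qquad+\chi(s)\big[E_q(u)-E_q(\hat u)+I_q\big]+D_q\,s(1-s)\Big\},\\ H={}&K(s,Y,Z)+K(1-s,Z,Y)+\zeta s(1-s)+\gamma\big(S(Y)+S(Z)\big),\\ \tau={}&\sum_{z:\ q(z)\text{ has counter }M}\big(\chi(s)\chi_z(Y)+\chi(1-s)\chi_z(Z)\big).\end{aligned}$$
When $s$ is near $0$, the register $Y$ holds the current state and steers $Z$ towards a word for its successor.

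Each of the $2N+1$ variables $\theta\in\{s,Y_i,Z_i\}$ is computed from its own *group* of $\lambda$ control coordinates:
$$\theta=\vartheta\Big(\frac1\lambda\sum_{i\in\text{group}}\Omega\Big(\frac{u_i}{7r}\Big)\Big),\qquad\vartheta(x)=(1-\varepsilon)\big(1-\chi(x/3)\big)+\frac{\varepsilon x}2 .$$
This completes the definition of $\tau$, and we set $F=H+\sum_{i\text{ control}}r\,h(u_i/r)$.

**Lemma 3.1 (concavity and size).** *The constants $C_1,C_2$ can be fixed, independently of $c$, so that the following hold for large $n$.*

(i) *$n_L\le n$.*

(ii) *If $|\mu|\le\xi$, then $\partial_\theta^2(H+\mu\tau)\le-\gamma$ for each $\theta\in\{s,Y_i,Z_i\}$.*

(iii) *$F$ does not depend on $u_i$ in the range $u_i\ge20$. The function $F$, its first and second partial derivatives, and the products $u_i\,\partial_i\partial_j\partial_lF$ are bounded by $n^{O(1)}$.*

**Proof.** We have $n_\ell=k+\lambda(2N+1)\le n_{\ell-1}\log^5n$, which gives (i).

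Suppose inductively that $|F'|\le C_0k$ for every child. Then $|I_q|=O(\delta k/M)=o(k)$. By (1) and the inequality $\chi(s)\le\frac43(1-s)$, the expression in braces is $O((1-s)k)$. For large $n$ the implied constant does not depend on $C_0$, $C_1$ or $c$.

The function $\Omega(S(Y))$ is concave in $Y_i$, with second derivative $-2$ on the support of each $\chi_z$. A large absolute constant $C_2$ therefore makes $K(s,Y,Z)+\mu\tau$ concave in $Y_i$. Since $K(1-s,Z,Y)$ is affine in $Y$, part (ii) follows for $Y_i$, and by symmetry for $Z_i$. We also obtain $|F|\le C_0k$ for an absolute constant $C_0$, which closes the induction.

Now choose $C_1$ so that $\sup|\chi''|\,|I_q|\le D/5$. As $|E_q(u)-E_q(\hat u)|=O(k\xi)$, the second derivative in $s$ is at most $-2\zeta+O(k\xi)\le-\gamma$.

The first claim of (iii) follows from the definitions. For $m=0,1,2$, let $B_m$ be the supremum of the absolute values of the $m$th partial derivatives over all gadgets of level $\ell$. Define $B_3$ likewise for the weighted third derivatives, and let $B'_m$ refer to level $\ell-1$. Every term not involving a function $F'$ has derivatives of order at most three bounded by $n^{O(1)}$.

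Near any point at most one child contributes, since $\chi(s)$ and $\chi(1-s)$ have disjoint supports. Its coefficient lies in $[0,1]$ and depends only on control coordinates. When all derivatives fall on the child, rescaling multiplies the bound by at most $20/(M\delta)=20/c$. For $m=3$ this uses the weight $u_i=\delta u_i'/20$. Thus
$$B_m\le(20/c)B_m'+n^{O(1)}\Big(1+\sum_{m'<m}B'_{m'}\Big).$$
Since $(20/c)^L=n^{o(1)}$, solving successively for $m=0,1,2,3$ proves (iii). □

## 4. Analysis of Critical Points

We now show that a local minimizer either has finished counting or uses an exceptional ordering. The induction needs a form of the optimality conditions that passes from a gadget to its children. Put $\nu=n^{-2}$.

**Definition 4.1 (stable points).** Let $e\in\mathbf R^{n_\ell}$. Coordinate $i$ is *good* if $|e_i+3|\le\frac12$. The tilt $e$ is *admissible* if at least nine tenths of the sensors, and of each group, are good. A point $u\ge0$ is *$e$-stable* if there are a number $|\mu|\le\xi$ and a vector $\varrho$ such that $\Phi=F+\mu\tau$ satisfies, for all $i$:

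(a) $\partial_i\Phi(u)-e_i+\varrho_i\ge0$, with equality if $u_i>0$;

(b) $\partial_i^2\Phi(u)\ge-1$ if $0<u_i\le20$;

(c) $|\varrho_i|\le\nu u_i$ if $u_i\le20$, and $\varrho_i\ge-20\nu$ otherwise.

**Lemma 4.2 (binary controls).** *Let $e$ be admissible and let $u$ be $e$-stable. For each $\theta\in\{s,Y_i,Z_i\}$, one of the following holds:*

- *all good coordinates of its group vanish, $\theta\le\varepsilon$, and $\partial_\theta(H+\mu\tau)>0$;*
- *all good coordinates of its group exceed $7r$, $\theta\ge1-\varepsilon$, and $\partial_\theta(H+\mu\tau)<0$.*

**Proof.** Write $G=H+\mu\tau$. Let $i$ be a good coordinate of the group, and let primes denote derivatives in $u_i$.

Suppose $0<u_i\le7r$. Then $\theta'\ge\varepsilon/(14r\lambda)$ and $\theta''=O(\theta'^2/\varepsilon^2)$. Condition (a) gives $G_\theta\theta'=O(1)$, so $G_\theta=O(r\lambda/\varepsilon)$. By Lemma 3.1(ii),
$$\partial_i^2\Phi\le\theta'^2\big(-\gamma+O(r\lambda/\varepsilon^3)\big)+O(1/r)<-1,$$
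contrary to (b).

If $u_i=0$, then (a) gives $G_\theta\theta'\ge5+e_i>0$. If $u_i>7r$, it gives $G_\theta\theta'=e_i-\varrho_i<0$. Since $\theta'\ge0$, all good coordinates fall in the same case. The argument of $\vartheta$ is then at most $0.15$ or at least $0.9$, which gives the bounds on $\theta$. □

By symmetry, assume that $s\le\varepsilon$. Let $z_Y$ and $z_Z$ be the words nearest to $Y$ and $Z$. We call $q=q(z_Y)$ the *current state*, and we put $q^+=q(z_Z)$.

**Lemma 4.3 (no improving successor).** *Under the hypotheses of Lemma 4.2 the following hold.*

(i) *As a function of the sensors, $\Phi=E_q+I_q+R$, where $|\partial_iR|\le\nu\min\{u_i,20\}$ and $|\partial_i^2R|\le1$.*

(ii) *The word $z_Z$ encodes $q$ and a reading of $u$. If $q$ is running with counter $j<M$ and $\tau'(u')=1$, then $z_Z$ offers the key $(j+1,W_{j+1})$.*

(iii) *$E_{q^+}(u)\ge E_q(u)-D_q-D_{q^+}-2\zeta$.*

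**Proof.** The factors $\chi(s)$, $\chi(1-s)$, $\chi_z(Y)$ and $\chi_z(Z)$ are all locally constant.

The terms of $R$ that depend on sensors carry a factor $s\le\varepsilon$ or $\eta$, and they are constant in $u_i$ on $[0,\xi/4]$. Their first two derivatives are $O(n\eta/\xi^2)$. This proves (i).

The derivative of $H+\mu\tau$ in $Z_i$ is $\eta(1-2P_{q,i}(u))+O(\gamma)$. If $q$ is running with counter $j<M$, there is the further term $\eta\tau'(u')(1-2P^*_{j,i})$. The signs in Lemma 4.2 now give (ii). In each sensor block at most one bit is undetermined, and either value of that bit gives a reading of $u$.

Finally,
$$0<\partial_s(H+\mu\tau)\le E_{q^+}(u)-E_q(u)+D_q+D_{q^+}+\zeta+O(n\xi),$$
which gives (iii). □

We next say which orderings are exceptional. Fix $e$, a calibration $a$, and $\alpha$. The quantities $\varphi_i$ and $\pi_i$ in (2) are Lipschitz functions of the slope $g_i'(y)$, with absolute constants. Indeed, $d\varphi_i=-y\,dg_i'$, the slope is constant for $y\ge6$, and $\pi_i$ varies only where $g_i''\ge\frac12$. Let $\varphi_i^*$ and $\pi_i^*$ be their values when the slope equals the projection of $e_i$ onto $[-5,0]$. These numbers do not depend on the ordering.

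Call $i\in J$ *miscalibrated* if $|e_i-h'(a_i)|>1/(2M)$. The tilt *induced* on the children with calibration $a$ is
$$e_i'=M\big(e_i-h'(a_i)\big)-3\qquad(i\text{ selected}).\tag{4}$$
Its good coordinates are exactly the selected ones that are not miscalibrated.

**Definition 4.4 (typical orderings).** The ordering for $a$ is *typical* for $e$ if:

(T1) for each $\alpha\in[0,1]\cap(\Delta/2)\mathbf Z$, both $|\sum_J\varsigma_i\varphi_i^*|$ and $|\sum_J\varsigma_i\pi_i^*|$ are at most $\sqrt k\log^2n$;

(T2) if at most $|J|/100$ indices are miscalibrated, then $e'$ is admissible.

At level $0$ every tilt counts as admissible. Hoeffding's inequality for sampling without replacement [15] says that the mean of $m$ samples from a population in $[0,1]$ deviates from its expectation by $t$ or more with probability at most $2e^{-2mt^2}$. For fixed $e$ and $a$, a union bound therefore gives
$$\mathbf P(\text{the ordering is not typical})\le\exp(-c_1\log^3n)\tag{5}$$
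with an absolute constant $c_1>0$.

The *trace* of $u$ is defined from its zero set alone. Read a group as $0$ if most of its coordinates vanish, and as $1$ otherwise. Use the switch bit to choose a register, and decode its word to a state. If this state is running with counter $j<M$ and calibration $a$, continue in the child $(j,a)$. Under the hypotheses of Lemma 4.2, the first state on the trace is the current state.

**Theorem 4.5 (stable points have finished counting).** *Let $e$ be admissible and let $u$ be $e$-stable. Suppose the orderings of all calibrations on the trace of $u$ are typical for the tilts obtained from $e$ by iterating (4). Then $\tau(u)=1$ and, if $\ell\ge1$, the current state has counter $M$.*

**Proof.** We use induction on $\ell$, the case $\ell=0$ being trivial. If the counter is $M$, then $\tau(u)=1$. So suppose it is $j<M$. By Lemma 4.3(ii), $q^+$ arises from $q$ by one of the six rules. We show that each is impossible.

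First consider a sensor $i\in J$, excluding the selected ones if $q$ is running. Conditions (a) and (c) and Lemma 4.3(i) show that $g_i'(u_i/w_i)$ is within $40\nu$ of the projection of $e_i$ onto $[-5,0]$. This includes the cases $u_i=0$, where the slope is $-5$, and $u_i>20$, where it is $0$. Hence
$$\varphi_i=\varphi_i^*+O(\nu),\qquad\pi_i=\pi_i^*+O(\nu).\tag{6}$$
The same slope estimate holds for $h'(u_i)$ when $i\notin J$. In the forward and backward modes, the second derivative of $E_q(u)$ in $t$ is $O(k/w_0)$.

*Rule 1.* By (1), (2), (6) and (T1),
$$\partial_tE_q=(1-\delta)\sum_J\varsigma_i\varphi_i-D\le-D/2 .$$
The successor lowers the energy by at least $D\Delta/4>2\zeta$, contrary to Lemma 4.3(iii).

*Rule 2.* The offset drops by $D$, and no selected term increases. Indeed, $\omega_i\tilde g_i(u_i/\omega_i)$ vanishes if $u_i\le a_i\delta$. Otherwise $\delta\le\omega_i\le u_i/a_i$, and $w\mapsto w\tilde g_i(u_i/w)$ is nonincreasing for $w\le u_i/a_i$. Again Lemma 4.3(iii) is violated.

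*Rule 3.* The energy drops by exactly $D$, with the same contradiction.

*Rule 5.* Since $|\bar w_i-\delta|\le\delta$,
$$\partial_tE_q\ge(1-\delta)\sum_J\varsigma_i\varphi_i-\delta\sum_J|\varphi_i|+\frac12\sum_Jw_i\pi_i+D .$$
The first sum is $o(D)$. Unselected indices have $w_i\ge1$, so (T1) and (6) give $\sum_Jw_i\pi_i\ge\frac12\sum_J\pi_i-o(D)$. From $\varphi_i^2=O(\pi_i)$ we get
$$\delta\sum_J|\varphi_i|\le\frac14\sum_J\pi_i+O(\delta^2k).$$
As $\delta^2k=cD/C_1$, we have $\partial_tE_q\ge D/2$ for small $c$. We conclude as for Rule 1.

*Rule 6.* Every sensor term of $E_q$ is $h(u_i)$, so every good sensor lies in $[1.4,2.6]$. The new calibration is therefore taken from the reading, and it satisfies $|a_i-u_i|\le\xi$. The energy drops by $D-o(1)$, a contradiction.

*Rule 4.* The offset rises by $4D$. Each unselected term drops by at least $\pi_i/2$, and each selected term rises by at most $O(w_0)$. Lemma 4.3(iii) therefore gives $\sum_{\text{unselected}}\pi_i\le9D$. By (6) and (T1),
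$$\sum_J\pi_i^*\le20D.$$
A miscalibrated index has $\pi_i^*\ge c_2/M^2$ for an absolute constant $c_2>0$, because $g_i'$ is Lipschitz and $g_i'(a_i)=h'(a_i)\in[-4,-2]$. Thus there are $O(DM^2)=O(C_1ck)$ such indices. We fix $c$ so small that this number is at most $|J|/100$. By (T2), $e'$ is admissible.

We claim that $u'$ is $e'$-stable for the child. Put
$$\mu'=\frac{20M\eta}\delta\langle Z,\mathbf 1-2P_j^*\rangle,\qquad\Phi'=F'+\mu'\tau',\qquad\psi_i(u)=\omega_i(u)\,\tilde g_i\big(u/\omega_i(u)\big).$$
Then $|\mu'|\le\xi$. Multiplying (a) by $M$ gives (a) for the child, with
$$\varrho_i'=M\big(\varrho_i+\partial_iR+\psi_i'(u_i)\big)+3\big(\Omega'(u_i/(20\delta))-1\big).$$
Write $y=u_i/\omega_i\ge a_i$. Concavity of $\omega_i$ gives $y\omega_i'\le1$, so
$$\psi_i'=\tilde g_i'(y)(1-y\omega_i')+\omega_i'\,\tilde g_i(y)\ge0 .$$
We check (b) and (c) in three ranges.

- If $u_i\le\delta$, that is, $u_i'\le20$, then $|\varrho_i'|\le2M\nu u_i\le\nu u_i'$. In this range $E_q$ and the first term of (3) are affine in $u_i$. So for $u_i>0$, condition (b) gives $\partial_i^2\Phi'\ge-2M\delta/20\ge-1$.
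- If $\delta<u_i\le20\delta$, then $\varrho_i'\ge-40M\delta\nu\ge-20\nu$.
- If $u_i>20\delta$, then $\psi_i'=-h'(a_i)\ge2$, so $\varrho_i'>0$.

This proves the claim. The induction hypothesis gives $\tau'(u')=1$. By Lemma 4.3(ii) the next key is offered, so Rule 3 applies instead of Rule 4. This is the final contradiction. □

## 5. The Lower Bound

Exceptional orderings may exist, but an algorithm can find one only by trial. Without one, it has to collect the passwords in order.

**Theorem 5.1 (identification is not smoothed polynomial).** *There is an absolute constant $C$ with the following property for all large $n$. Let $v$ have any distribution on $[-1,1]^n$, and consider any randomized algorithm making at most*
$$n^{\log n/(300\log\log n)}$$
*queries. Then there is a $\mathcal C^\infty$ function $f\in\mathcal F_1(n,n^C)$ for which the algorithm returns the active set of a local minimizer of $f_v$ on $Q$ with probability at most $1/n$.*

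**Proof.** Let $F$ come from a gadget of level $L$, acting on the first $n_L$ coordinates, and put
$$f(x)=\tfrac1{10}F(20x)+6\sum_ix_i .$$
By Lemma 3.1, $f\in\mathcal F_1(n,n^C)$ for an absolute constant $C$. With $u=20x$ and $e_i=v_i/2-3$ we have $10f_v=F(u)-\langle e,u\rangle$, and all coordinates are good. No local minimizer has $x_i=1$, since $\partial_if_v>0$ there. The first- and second-order necessary conditions thus make every local minimizer $e$-stable, with $\mu=0$ and $\varrho=0$.

By averaging, it suffices to fix $v$ and the algorithm's randomness, and to bound the probability of success over the choice of gadget. We reveal the random data through three kinds of request, each addressed to one gadget in the tree of descendants.

- An *ordering request* reveals the ordering of a calibration.
- A *test* reveals whether a given string equals $W_j$.
- A *release* reveals $W_{j+1}$. It requires a successful test of $W_j$, unless $j=0$. It also requires a successful test of the password $W_M$ of some child $(j,a)$, unless the level is $1$.

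Each query can be answered with $O(L)$ requests, of which at most $L$ are releases. To see this, note that at most two words contribute to a gadget near a given point, one for each register. Decoding them and computing their energies takes $O(1)$ tests and ordering requests. The maps $P_q$ only copy keys already present in those words. At most one child contributes, and we evaluate it recursively. The only remaining unknown is $P_j^*$. It contributes only on the support of $\tau'$, where the requirements for a release have been met.

After the algorithm stops, we compute the trace of its output with $O(L)$ further tests and ordering requests. In total there are at most $\exp(\log^2n)$ requests.

Requests proceed from parent to child. So when an ordering is first requested, the tilt induced on its gadget is already determined, while the ordering is still uniform. By (5), all requested orderings are typical except with probability $o(1/n)$. Similarly, no test of an unreleased password succeeds, except with probability $o(1/n)$.

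Suppose neither exception occurs and the algorithm succeeds. By Theorem 4.5, the first state on the trace has counter $M$. Hence the password $W_M$ of the top gadget has been released. Releasing $W_M$ at a level $\ell\ge2$ requires releasing $W_1,\dots,W_M$ in turn, and therefore the last passwords of $M$ different children. By induction, this takes at least $M^L$ releases in all. So the algorithm has made at least $M^L/L$ queries, which exceeds the stated bound. □

## 6. Identification in Quasi-Polynomially Many Queries

We now show that Theorem 5.1 is close to optimal. The symbols of Sections 3–5 are no longer needed. In the rest of the paper $n\ge2$, the tilt $v$ is uniform on $[-\sigma,\sigma]^n$ with $0<\sigma\le1$, and $\Lambda\ge\max\{n,1/\sigma\}$ is an integer exceeding a suitable absolute constant. Put $A=\Lambda^{10}$.

Our algorithms follow a random walk of tilts that ends at $v$. Given a step $s\le1/A$, let $N=\lceil\Lambda^{-6}s^{-2}\rceil$. Draw $K$ uniformly from $\{N+1,\dots,2N\}$, draw independent standard Gaussian vectors $G_1,G_2,\dots$, and set
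$$v_k=v-s(G_{k+1}+\dots+G_K)\qquad(0\le k\le K).$$
We compute points $x_k\in Q$ that depend only on $v_0,\dots,v_k$, and return the active set of $x_K$.

Given $K$ and the increments, $v_0$ is uniform on a translate of $[-\sigma,\sigma]^n$. So the joint law of $K$ and the walk is within total variation distance $ns\sqrt{2N}/(2\sigma)\le1/\Lambda$ of the law in which $v_0$ is uniform on $[-\sigma,\sigma]^n$ and independent of everything else. We analyze the latter law, continuing the walk to time $4N$.

Write $f_k=f_{v_k}$ and $V_k=-\mathbf Ef_k(x_k)$, so that $|V_k|\le3\Lambda$. If $x$ and $y$ are determined by time $k$, then $f_{k+j}(x)-f_{k+j}(y)$ is conditionally Gaussian, with standard deviation $s\sqrt j\,|x-y|$. Consequently
$$\mathbf E_k\min\{f_{k+j}(x),f_{k+j}(y)\}\le f_k(x)-\Big(\tfrac13s\sqrt j\,|x-y|-\big(f_k(y)-f_k(x)\big)_+\Big)_+ .\tag{7}$$

**Lemma 6.1 (small displacements).** *Let $k$ be independent of the walk and uniform on $N$ consecutive integers in $[0,2N]$.*

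(i) *For $1\le j\le2N$ we have $\mathbf E(V_{k+j}-V_k)\le6\Lambda^7js^2$.*

(ii) *Let $1\le j\le N$. Suppose $f_{i'}(x_{i'})\le f_{i'}(x_i)+s^2$ whenever $i'-i\in\{j,2j\}$. Then $\mathbf E|x_{k+j}-x_k|\le42\Lambda^7s\sqrt j$.*

**Proof.** The average in (i) telescopes, and is at most $6\Lambda j/N$. For (ii), fix $i$ and apply (7) at time $i+j$ with $x=x_{i+j}$ and $y=x_i$. The gap $f_{i+j}(y)-f_{i+j}(x)$ is at least $-s^2$ and has mean $V_{i+j}-V_i$. Hence
$$\tfrac13s\sqrt j\;\mathbf E|x_{i+j}-x_i|\le V_{i+2j}-V_i+2s^2 .$$
Now average over $i$ and use (i). □

**Theorem 6.2 (quasi-polynomial identification).** *Under the assumptions above, there is an algorithm making $\Lambda^{O(\log n)}$ queries which, for every $f\in\mathcal F_1(n,\Lambda)$, returns the active set of a strong critical point of $f_v$ with probability $1-O(1/\Lambda)$.*

**Proof.** Let $m_0=n$ and $m_\ell=\lfloor3m_{\ell-1}/4\rfloor$, and let $L=O(\log n)$ be the first index with $m_L=0$. Put
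$$\rho_\ell=A^{-7\ell-1},\qquad s=\rho_L/A^3,\qquad\varepsilon=s^2,\qquad t=sA/6 .$$

*The algorithm.* Initially store any point of $Q$. At time $k$, start from the stored point with the least value of $f_k$. Apply projected gradient steps with step size $1/\Lambda$ until an $\varepsilon$-critical point $x_k$ is reached, and store it. If all margins at $x_k$ exceed $\rho_L$, and some unit vector $z$ supported on the free coordinates has $\langle z,\nabla^2f(x_k)z\rangle\le1/A$, also store $y_k=x_k+tz$.

Each gradient step that does not end at an $\varepsilon$-critical point lowers $f_k$ by at least $\varepsilon^2/(8\Lambda)$. Except with probability $O(\Lambda^{-5})$, the walk stays in $[-2,2]^n$. The total number of queries is then $\Lambda^{O(\log n)}$, and we stop the algorithm if it exceeds this bound.

*Margins.* Let $j_\ell=(A^2\rho_\ell/s)^2$, so that $\sum_{\ell\ge1}j_\ell\le N$. Define times $k_L=K$ and $k_{\ell-1}=k_\ell-j_\ell$. We show inductively that at time $k_\ell$ at most $m_\ell$ margins are at most $\rho_\ell$, losing probability $O(\Lambda^{-3})$ at each step. The case $\ell=0$ is trivial.

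Condition on $K$ and on the walk up to time $k_{\ell-1}$. Write $x,\rho$ for the point and threshold at that time, and $x',\rho'$ for those at time $k_\ell$. Let $B$ be the set of coordinates with margin at most $\rho$ at $x$, so $|B|\le m_{\ell-1}$. Let $U$ be the set of free coordinates outside $B$.

Put $R=A^3\rho'$. By Lemma 6.1 and Markov's inequality, we may discard an event of total probability $O(\Lambda^{-3})$ and assume that both the point and the tilt move by at most $R$. Since $R=\rho/A^4$, the coordinates in $U$ stay at distance at least $\rho/2$ from their bounds. The coordinates outside $B\cup U$ stay on their bounds. All margins outside $B$ remain above $\rho'$.

Suppose a set $J\subset B$ of $m_\ell+1$ coordinates has margins at most $\rho'$ at $x'$. Define a point $y$ as follows. Outside $B$ it agrees with $x$. On $J$ it equals the bound nearest to $x$. On $B\setminus J$ it is $x'$ rounded to a grid of mesh $\rho'$. Since $|J|>3|B|/4$, the number of possible pairs $(J,y)$ is at most
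$$2^{|B|}(3A^3)^{|B|-|J|}\le(4A)^{|J|}.$$

Let $z$ be the part of $x'-x$ supported on $U$. Then $|x'-y-z|\le\sqrt n\rho'$. By Definition 2.1,
$$|\nabla f(x')-\nabla f(y)-\nabla^2f(y)z|\le\Lambda\sqrt n\,(\rho'+R^2/\rho)\le2\Lambda\sqrt n\,\rho' .$$
On $U\cup J$, each entry of $v_{k_\ell}$ is within $\rho'$ of the corresponding entry of $\nabla f(x')$. So the restriction of $v_{k_\ell}$ to $U\cup J$ lies within $\Lambda^2\rho'$ of an affine subspace that is determined by $(J,y)$ and has codimension at least $|J|$.

The increment of the walk has covariance $(A^2\rho')^2I$, so this event has probability at most $(\Lambda^2/A^2)^{|J|}$. Summing over all pairs gives at most $4\Lambda^2/A$. This completes the induction, and all margins at $x_K$ exceed $\rho_L$.

*Curvature.* At any $x_k$ with all margins above $\rho_L$, the Hessian varies by at most $1/(2A)$ on the ball of radius $t$ in the face of $x_k$. If $y_k$ is stored, Taylor's formula therefore gives $f_k(y_k)-f_k(x_k)\le t^2/A$. By (7),
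$$V_{k+1}-V_k\ge\Big(\frac{st}3-\frac{t^2}A\Big)\mathbf P(y_k\text{ is stored})=\frac{As^2}{36}\,\mathbf P(y_k\text{ is stored}).$$
By Lemma 6.1(i), $y_K$ is stored with probability $O(\Lambda^{-3})$.

In the remaining case, $f_K$ is $1/(2A)$-strongly convex on that ball, and its gradient along the face at $x_K$ has norm at most $\varepsilon$. So it has a critical point relative to the face within distance $4A\varepsilon<t$ of $x_K$. The partial derivatives in the active coordinates keep their strict signs there. This is a strong critical point with the same active set as $x_K$. □

**Corollary 6.3 (the smoothed complexity).** *Fix a sufficiently large integer $C$, and let $n^{-C}\le\sigma\le1$. The least number of queries with which an algorithm can return the active set of a local minimizer of $f_v$, with probability at least $2/3$ for every $f\in\mathcal F_1(n,n^C)$, is $\exp((\log n)^{2+o(1)})$.*

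## 7. Necessity of the Critical Exponent

We end by showing that the exponent $p=1$ in Theorem 5.1 cannot be lowered. In the next lemma, margins and free coordinates are taken relative to the given box.

**Lemma 7.1 (isolation).** *Let $g$ be $\mathcal C^2$ with $\|\nabla^2g\|\le\Lambda$ on a box whose side lengths lie in $[3\rho,b]$. Let $v$ have independent entries with densities at most $\phi$, and let $\mu>0$. Except with probability $n\phi(8\Lambda\rho+b\mu)$, the global minimizer of $g_v$ is unique, its margins exceed $\rho$, and its Hessian on the free coordinates exceeds $\mu I$.*

**Proof.** The function $V(v)=-\min g_v$ is convex. Translate the box so that the lower bound of coordinate $i$ is $0$, and let $\mathbf e_i$ be the $i$th unit vector. Suppose that $v$ and $v+t\mathbf e_i$, with $t>0$, both have global minimizers at which $x_i\le\rho$ and the $i$th margin is at most $\rho$.

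The second minimizer gives $V(v+t\mathbf e_i)\le V(v)+t\rho$. Moving the first by $2\rho\mathbf e_i$ gives
$$V(v+t\mathbf e_i)\ge V(v)+2t\rho-2(1+\Lambda)\rho^2.$$
Thus $t\le4\Lambda\rho$. The upper bound is handled in the same way, so small margins have total probability at most $8n\Lambda\rho\phi$.

By Alexandrov's theorem, $V$ is almost surely twice differentiable at $v$, and the minimizer is then unique. Suppose a unit vector $z$ supported on the free coordinates has curvature at most $\mu$. Moving the minimizer by $tz/\mu$ shows that
$$V(v+tz)\ge V(v)+t\langle\nabla V(v),z\rangle+\frac{t^2}{2\mu}+o(t^2),$$
so $\operatorname{tr}\nabla^2V(v)\ge1/\mu$. But $\partial_iV$ is monotone in $v_i$, with range of length at most $b$. Hence $\mathbf E\operatorname{tr}\nabla^2V\le nb\phi$, and Markov's inequality completes the proof. □

The lemma applies in particular to the functions of Theorem 5.1. Under uniform tilts of at least inverse polynomial size, they have, with high probability, global minimizers with inverse polynomial margins and curvature.

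**Theorem 7.2 (polynomially many queries for $p<1$).** *Fix $0\le p<1$. Under the assumptions of Section 6, there is an algorithm making $\Lambda^{O(1)}$ queries, with exponent depending only on $p$, which for every $f\in\mathcal F_p(n,\Lambda)$ returns the active set of a strong critical point of $f_v$ with probability $1-O(1/\Lambda)$.*

**Proof.** Let $\beta=1-p$, $R=(\beta/A^7)^{1/\beta}$ and $s=R/A$. Integrating the bound in Definition 2.1 one coordinate at a time gives
$$\|\nabla^2f(x)-\nabla^2f(x')\|\le2n\Lambda R^\beta/\beta\le A^{-6}\qquad\text{if }|x-x'|_\infty\le R.$$

Start from any $x_0\in Q$. Let $x_{k+1}$ globally minimize the second-order Taylor model of $f_{k+1}$ at $x_k$ over the box $Q_k=\{x\in Q:|x-x_k|_\infty\le R\}$. On $Q_k$ the model's errors in value, gradient and Hessian are at most $s^2/2$, $\sqrt n\,A^{-5}s$ and $A^{-6}$ respectively.

Since $x_k$ and $x_{k-1}$ lie in $Q_k$, Lemma 6.1(ii) applies with $j=1$. Except with probability $O(\Lambda^{-3})$, we therefore have $|x_K-x_{K-1}|<R/2$. In that case $x_K$ has the same active set in $Q_{K-1}$ as in $Q$.

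Now condition on $K$ and on the walk up to time $K-1$. Apply Lemma 7.1 to the model, with $\phi=1/s$, $b=2R$, $\rho=s/A$ and $\mu=A^{-2}$. The exceptional probability is $O(\Lambda^2/A)$.

Outside these events, $f_K$ is $\mu/2$-strongly convex on the face of $Q_{K-1}$ containing $x_K$. It has a critical point relative to that face within distance $4\sqrt n\,A^{-3}s$ of $x_K$. This distance and the gradient error are both less than $\rho/(4\Lambda)$, so the free coordinates stay free and the other partial derivatives keep their strict signs. The point is therefore a strong critical point with the same active set as $x_K$. The algorithm makes at most $2N$ queries. □

This algorithm solves nonconvex quadratic programs globally, so Theorem 7.2 gives no polynomial bound on running time. Our results do not decide whether such a bound holds for quadratic objectives on the cube. We also do not know whether the factor $\log\log n$ can be removed from Theorem 5.1.

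## References

[1] A. A. Ahmadi, J. Zhang: On the complexity of finding a local minimizer of a quadratic function over a polytope, Math. Program. 195 (2022) 783–792.

[2] D. Aldous: Minimization algorithms and random walk on the $d$-cube, Ann. Probab. 11 (1983) 403–413.

[3] O. Angel, S. Bubeck, Y. Peres, F. Wei: Local max-cut in smoothed polynomial time, Proc. STOC (2017).

[4] R. Beier, B. Vöcking: Typical properties of winners and losers in discrete optimization, SIAM J. Comput. 35 (2006) 855–881.

[5] J. V. Burke, J. J. Moré: On the identification of active constraints, SIAM J. Numer. Anal. 25 (1988) 1197–1211.

[6] D. Cortild, C. Cartis: From worst-case to smoothed complexity in continuous optimization, arXiv:2611.14282 (2026).

[7] L. Devroye, G. Lugosi, G. Neu: Prediction by random-walk perturbation, Proc. COLT (2013).

[8] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis: Generic minimizing behavior in semialgebraic optimization, SIAM J. Optim. 26 (2016) 513–534.

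[9] M. Etscheid, H. Röglin: Smoothed analysis of local search for the maximum-cut problem, ACM Trans. Algorithms 13 (2017).

[10] J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani: The complexity of computing KKT solutions of quadratic programs, Proc. STOC (2024).

[11] A. Fiat, A. Shamir: How to prove yourself: practical solutions to identification and signature problems, Proc. CRYPTO (1986).

[12] M. P. Friedlander: Smoothed analysis of stability radii over 0/1 polytopes, arXiv:2611.01584 (2026).

[13] Y. Giannakopoulos, A. Grosz, T. Melissourgos: On the smoothed complexity of combinatorial local search, arXiv:2211.07547 (2022).

[14] W. L. Hare, A. S. Lewis: Identifying active constraints via partial smoothness and prox-regularity, J. Convex Anal. 11 (2004) 251–266.

[15] W. Hoeffding: Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.

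[16] M. W. Krentel: On finding and verifying locally optimal solutions, SIAM J. Comput. 19 (1990) 742–749.

[17] A. S. Lewis: Active sets, nonsmoothness and sensitivity, SIAM J. Optim. 13 (2003) 702–725.

[18] K. Mulmuley, U. V. Vazirani, V. V. Vazirani: Matching is as easy as matrix inversion, Combinatorica 7 (1987) 105–113.

[19] Yu. Nesterov, A. Nemirovskii: Interior-Point Polynomial Algorithms in Convex Programming, SIAM, Philadelphia (1994).

[20] J. Nutini, M. Schmidt, W. Hare: "Active-set complexity" of proximal gradient: How long does it take to find the sparsity pattern?, Optim. Lett. 13 (2019) 645–655.

[21] D. A. Spielman, S.-H. Teng: Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004) 385–463.

[22] J. E. Spingarn, R. T. Rockafellar: The generic nature of optimality conditions in nonlinear programming, Math. Oper. Res. 4 (1979) 425–430.

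[23] S. J. Wright: Identifiable surfaces in constrained optimization, SIAM J. Control Optim. 31 (1993) 1063–1079.
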